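\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[numbers]{natbib}
\usepackage{url}

\title{The NT-Xent loss upper bound by pigeonhole}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The NT-Xent loss trains a network to recognize two views of the same datapoint within a mini-batch. \AA gren bounded this loss, and with it the average similarity of the positive pairs, by splitting it in two and applying the log-sum-exp inequality. This note gives a one-line proof from the definition. Among $K$ probabilities that sum to one, some probability is at least $1/K$, and comparing the positive pair with it cancels the normalizing sum. The proof uses no lemma and gives the full bound, with $2N$ lowered to $2N-1$ and the self-similarity removed from the maximum.
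\end{abstract}

\section{Introduction}
Contrastive methods such as CPC \citep{oord} and SimCLR \citep{chen} learn representations from unlabeled data by asking a model to pick out a related sample from a list of candidates. It is natural to ask how the loss of this task is tied to the similarities between the learned representations. For the NT-Xent loss of SimCLR, \AA gren \citep{agren} bounded the average similarity of positive pairs in terms of the batch size, the loss, and the largest similarity seen by each sample.

That proof separates the loss into an alignment term and a distribution term, following Wang and Isola \citep{wangisola}. It then expresses the second term through the log-sum-exp function and quotes the standard upper bound for that function (see \citep{higham} for a proof). Sachidananda, Yang and Zhu \citep[Section 3.2]{sachidananda} carry out the same steps in three lines for paired datasets, which is the shortest earlier derivation known to us. Deng and Yang \citep{deng} adapt them to a supervised loss. All of these arguments isolate the normalizing sum in order to estimate it. The aim of this note is to show that it can be cancelled instead.

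\section{The SimCLR framework}
Only the following features of the framework \citep{chen} are needed.
\begin{itemize}
    \item Each of $N\geq 1$ datapoints is augmented twice. An encoder and a projection head turn the resulting views into nonzero vectors $z_1,\dots,z_{2N}\in\mathbb{R}^m$. No other assumption is made on these vectors.
    \item The two views of a datapoint form a positive pair $(i,j)$, whose first member is called the anchor. The set $\mathcal{P}$ contains one such pair for each datapoint, so $|\mathcal{P}|=N$.
    \item The candidates for an anchor $i$ are the $K=2N-1$ indices $k\neq i$. Its partner $j$ is one of them.
    \item Views are compared by the cosine similarity $s_{ik}=z_i\cdot z_k/(\lVert z_i\rVert\,\lVert z_k\rVert)$, scaled by a temperature $\tau>0$.
\end{itemize}

\section{The NT-Xent loss}
The loss is the average negative log-probability that an anchor selects its partner,
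\begin{equation}
\label{eq:loss}
    \mathcal{L}=-\frac{1}{N}\sum_{(i,j)\in\mathcal{P}}\log p_{ij},
    \qquad\text{where}\qquad
    p_{ik}=\frac{\exp(s_{ik}/\tau)}{\sum_{l\neq i}\exp(s_{il}/\tau)}\quad(k\neq i).
\end{equation}
Fix $(i,j)\in\mathcal{P}$. The $K$ numbers $p_{ik}$ sum to one, so $Kp_{ik}\geq 1$ for some $k\neq i$. For this $k$, since $p_{ik}$ and $p_{ij}$ have the same denominator,
\begin{equation}
\label{eq:line}
    \boxed{\;-\log p_{ij}\;\leq\;\log\frac{Kp_{ik}}{p_{ij}}\;=\;\log K+\frac{s_{ik}-s_{ij}}{\tau}.\;}
\end{equation}
Bounding $s_{ik}$ by its maximum over the candidates, multiplying by $\tau$ and averaging over $\mathcal{P}$ gives
\begin{equation}
\label{eq:sharp}
    \frac{1}{N}\sum_{(i,j)\in\mathcal{P}}s_{ij}\;\leq\;\tau\log(2N-1)-\tau\mathcal{L}+\frac{1}{N}\sum_{(i,j)\in\mathcal{P}}\max_{k\neq i}s_{ik}.
\end{equation}
The right-hand side only grows if $2N-1$ is replaced by $2N$ and the index $k=i$ is admitted to the maximum. Hence
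\begin{equation}
\label{eq:agren}
    \frac{1}{N}\sum_{(i,j)\in\mathcal{P}}s_{ij}\;\leq\;\tau\log(2N)-\tau\mathcal{L}+\frac{\tau}{N}\sum_{(i,j)\in\mathcal{P}}\max\big(s_{i,1}/\tau,\dots,s_{i,2N}/\tau\big).
\end{equation}
This is the main result of \citep{agren}, equation (7) there. Solved for $\mathcal{L}$, it is the bound on the loss in equation (6) there. \hfill$\square$

\section{Final remarks}
The same line shows when the bound is tight. Choose $k$ in (\ref{eq:line}) to be a most probable candidate, which is also a most similar one. The two sides then differ by exactly $\log(K\max_{k\neq i}p_{ik})$, which vanishes if and only if all $K$ probabilities are equal. Thus (\ref{eq:sharp}) is an equality precisely when every anchor is equally similar to all of its candidates. This happens when all the $z_i$ coincide, so the constant $2N-1$ cannot be lowered, whereas (\ref{eq:agren}) is always strict. No property of the cosine was used, so the bounds hold for arbitrary real scores $s_{ik}$. Averaging (\ref{eq:line}) over all $2N$ ordered positive pairs, with $1/(2N)$ in place of $1/N$, gives the same bounds for the symmetric loss of \citep{chen}.

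The ingredients are familiar. Reading the contrastive loss through the probabilities $p_{ik}$ is standard \citep{oord,wangliu}. That a ratio of two such probabilities does not depend on the other candidates goes back to Luce \citep{luce}. The identity linking the largest softmax probability, the largest score and log-sum-exp, which underlies the gap computed above, is used by Liu et al.\ \citep[Section 3.2]{liu}. The derivation of \citep{sachidananda} would also give (\ref{eq:sharp}) if applied to the $2N-1$ candidates, and those authors note that equal scores give equality.

What this note offers is therefore the shorter route. It has no decomposition of the loss, no log-sum-exp function, no estimate of a sum of exponentials, and no exchange of a maximum with the exponential. The earlier proofs were already short, so the saving is modest, and the pigeonhole step is a normalized form of the fact on which they also rest, that a mean is at most a maximum. This last fact cannot be avoided in a proof of (\ref{eq:sharp}) for arbitrary scores. Indeed, given positive numbers $q_1,\dots,q_K$ with sum one, assign the scores $\tau\log q_1,\dots,\tau\log q_K$ to the candidates of every anchor. Then (\ref{eq:sharp}) reduces to $K\max_k q_k\geq 1$, which is the pigeonhole step itself.

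\end{document}
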